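\documentclass[a4paper]{article}
\usepackage{amsmath,amsthm,amssymb}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{defn}[thm]{Definition}
\newtheorem{rem}[thm]{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\B}{\mathbb{B}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\Be}{\mathrm{B}}
\newcommand{\tp}{\tilde\psi}

\begin{document}
\title{The optimal dose for small ellipsoidal tumours\\ in kinetic treatment planning}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study treatment planning with non--negative external beams for the Boltzmann continuous slowing-down equation. The tumour is an ellipsoid that can be reached from all directions, and the stopping power behaves like $\epsilon^{1-p}$ at low energy, with $1<p\le2$. We find in closed form the dose that minimizes the unregularized quadratic dose functional subject to full coverage of the tumour. The solution is exact for a pure power law in an unbounded homogeneous medium without collisions. For arbitrary bounded cross sections, and a density that is continuous at the centre of the tumour, it is the limit of optimal doses as the tumour becomes small. In the collisionless model it also has the smallest mean on every surrounding homothetic ellipsoid, among all doses that equal the prescription in the tumour. For a ball, optimal plans in that model aim only at a core of relative radius $\sqrt{2p-1}/p$ and stop all particles behind it.
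\end{abstract}

\section{Introduction}

Radiotherapy with protons and ions exploits the Bragg peak: a charged particle loses energy fastest just before it stops. Scanned beams can place this peak almost anywhere, and arc techniques provide a continuum of directions \cite{Mein}. But every particle must cross healthy tissue, and dose cannot be subtracted. The basic question of treatment planning is therefore how low the dose around a tumour can be made when the tumour itself has to be covered.

We use the model and the planning problem of Frank, Herty and Sandjo \cite{FHS}. The body is a bounded, open, convex set $Z\subset\R^3$ with smooth boundary and outer normal $n$. Its inflow boundary is $\Gamma_-=\{(x,\Omega)\in\partial Z\times S^2:n(x)\cdot\Omega<0\}$. The fluence $\psi(x,\epsilon,\Omega)$ of particles with energy $\epsilon\in(0,\epsilon_{\max})$ and direction $\Omega$ solves the Boltzmann continuous slowing-down equation \cite{Larsen}
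\begin{equation}\label{bcsd}
\begin{gathered}
-\partial_\epsilon(S\psi)+\Omega\cdot\nabla_x\psi+\sigma_t\psi
=\int_{S^2}\sigma_s(x,\epsilon,\Omega\cdot\Omega')\psi(x,\epsilon,\Omega')\,d\Omega',\\
\psi=q\ \text{ on }\Gamma_-,\qquad \psi=0\ \text{ at }\epsilon=\epsilon_{\max}.
\end{gathered}
\end{equation}
Here $S$ is the stopping power and $q\ge0$ is the external beam. The dose is
\[
D(x)=\int_0^{\epsilon_{\max}}\!\!\int_{S^2}S\psi\,d\Omega\,d\epsilon .
\]
The body consists of the tumour $Z_T$, normal tissue $Z_N$ and a region at risk $Z_R$. We normalize the prescribed dose to $1$ and also take it as the lower bound in the tumour. The planning problem then reads
\begin{equation}\label{P}
\begin{gathered}
\text{minimize}\quad J=\frac{\alpha_T}2\int_{Z_T}(D-1)^2dx+\frac{\alpha_N}2\int_{Z_N}D^2dx+\frac{\alpha_R}2\int_{Z_R}D^2dx\\
\text{subject to \eqref{bcsd}},\quad q\ge0,\quad D\ge1\text{ in }Z_T,\quad D\le D_{\max}\text{ in }Z_R .
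\end{gathered}
\end{equation}

After posing this problem, the authors of \cite{FHS} prove existence, uniqueness and optimality conditions for a modified one, with a penalized source inside the body. Later work covers more general coefficients and boundary sources \cite{TKFH}, as well as regularized planning for protons \cite{KPP}. The question of which doses can be produced is raised in \cite{TK}. Boundary controllability of stationary transport without a sign constraint is studied in \cite{BJ}. These results do not identify the optimal dose.

Explicit plans come from medical physics. Brahme, Roos and Lax \cite{BRL} inverted a radially symmetric dose equation for photons. Bortfeld and Schlegel \cite{BS} computed the spread-out Bragg peak for a power law, in which particles stop throughout the tumour. Deasy, Shepard and Mackie \cite{DSM} proposed distal edge tracking, in which all particles stop on the far surface of the tumour, in order to reduce the dose to healthy tissue. Oelfke and Bortfeld \cite{OB} compared these two techniques for rotation therapy. We are not aware of an earlier sharp lower bound that applies to all non--negative beams with a Bragg peak.

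In this paper we solve \eqref{P} asymptotically for small ellipsoidal tumours that are accessible from all directions, when $S$ behaves like $\epsilon^{1-p}$ with $1<p\le2$. The limit dose is explicit and depends only on $p$. It is the exact optimum, at every tumour size, of the homogeneous power-law model without collisions.

In that model, neither of the two classical techniques is optimal. For a spherical tumour and the proton value $p=1.77$, all rays must pass through a core with about $90\%$ of the tumour radius, and they must stop between the core and the far surface. The dose then drops to about $16\%$ of the prescription at the surface. The corresponding mean value for spread-out Bragg peaks is $50\%$.

The main tool is a monotonicity formula for doses. It builds on a classical fact, which goes back to Archimedes and is used in the plank problem \cite{Gardner}: the function $(1-|x|^2)^{-1/2}$ has the same integral over every chord of the unit ball. We apply this fact in four dimensions, with a weight in the fourth variable that compensates for the Bragg peak.

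\section{Main result}

Let $\B$ be the open unit ball and assume $0\in Z$. The tumour is $Z_T=aA\B$, where $A$ is a fixed matrix with $\det A=1$ and $a>0$ is the size. The set $Z_R$ is fixed and has positive distance from $0$, and $Z_N=Z\setminus(Z_T\cup Z_R)$. We use the following assumptions.
\begin{enumerate}
\item[{\bf A1}] The cross sections $\sigma_t(x,\epsilon)$ and $\sigma_s(x,\epsilon,\Omega\cdot\Omega')$ are bounded, non--negative Borel functions.
\item[{\bf A2}] We have $S=\rho(x)S_0(\epsilon)$. The density $\rho$ is Borel, bounded above and away from zero, and continuous at $0$ with $\rho(0)=1$.
\item[{\bf A3}] For some $p>1$, the function $\epsilon^{p-1}S_0(\epsilon)$ extends to a positive continuous function on $[0,\epsilon_{\max}]$.
\item[{\bf A4}] The range $u_{\max}=\int_0^{\epsilon_{\max}}d\epsilon/S_0$ exceeds the supremum of $\int\rho\,ds$ over all segments in $Z$ that end in some fixed neighbourhood of $0$.
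\end{enumerate}
A \emph{beam} is a function $q\ge0$ that is integrable on $\Gamma_-\times(0,\epsilon_{\max})$ with the weight $|n\cdot\Omega|$. Equation \eqref{bcsd} is solved along characteristics by the collision series; see Section~\ref{sec:kin}. We extend $D$ by zero outside $Z$ and define the rescaled dose $D_a(x)=D(aAx)$.

\begin{rem}
Assumption (A3) contains the Bragg--Kleeman rule, with $p\approx1.77$ for protons in water \cite{Bortfeld}. Throughout, $\gamma=1/p$. Following \cite{FHS}, we replace the energy by the variable $u=\int_0^\epsilon d\epsilon'/S_0$, the residual range. As a function of $u$,
\[
S_0=h(u)\,u^{\gamma-1},
\]
where $h$ is positive and continuous on $[0,u_{\max}]$.
\end{rem}

Let $F={}_2F_1$ be the Gauss hypergeometric function and $\Be$ the Beta function. Put
\[
r_0=\sqrt{\gamma(2-\gamma)},\quad
\Delta=\frac12\Big(\frac{2-\gamma}{1-\gamma}\Big)^{1-\gamma},\quad
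N^*=\frac{4\pi(2-\gamma)^{1-\gamma}}{(1-\gamma)(3-\gamma)\,\Be(\frac\gamma2,\frac{1-\gamma}2)} .
\]
Define $D^*=1$ on $\B$ and, for $|x|\ge1$,
\begin{equation}\label{Dstar}
D^*(x)=\frac{\gamma\Delta}{4(1-\gamma)}\int_{|x|^2}^\infty
F\Big(1-\frac\gamma2,\frac{3-\gamma}2;2;-\frac{t-1}{(1-\gamma)^2}\Big)\frac{dt}{t^{3/2}} .
\end{equation}

\begin{thm}\label{main}
Assume (A1)--(A4) with $1<p\le2$, and let $\alpha_T,\alpha_N,\alpha_R$ and $D_{\max}$ be positive. Then \eqref{P} is feasible for all small $a$, and
\[
\lim_{a\to0}a^{-3}\inf J=J^*:=\frac{\alpha_N}2\int_{|x|>1}(D^*)^2dx .
\]
If $q_a$ are feasible beams with $a^{-3}J(q_a)\to J^*$, then $D_a\to D^*$ in $L^2(\R^3)$.
\end{thm}

The function $D^*$ comes from the collisionless model with $\rho=h=1$ in all of $\R^3$. In this model a particle is described by its stopping point and its direction.

\begin{defn}
A \emph{ray} is a pair $(z,\Omega)\in\R^3\times S^2$, and a \emph{plan} is a finite non--negative measure $\mu$ on the set of rays. Its mass $|\mu|$ is the number of particles. Its dose $D_\mu$ is the measure defined by
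\[
\int f\,dD_\mu=\int\cR f\,d\mu,\qquad
\cR f(z,\Omega)=\int_0^\infty u^{\gamma-1}f(z-u\Omega)\,du .
\]
For a ray we write $y=z\cdot\Omega$, $T=|z|^2$ and $P=T-y^2$. For $0<c<b$ let
\[
\cC_{c,b}=\{(z,\Omega):\ y\ge0,\ P\le c\le T\le b\},\qquad \cC=\cC_{r_0^2,1}.
\]
\end{defn}

The number $P$ is the squared distance of the line from the origin. Thus $\cC$ consists of the rays that meet the core $\{|x|\le r_0\}$ and stop behind it in $\overline\B$.

\begin{thm}\label{free}
Let $p>1$.
\begin{enumerate}
\item[(1)] The function $D^*$ is the dose of a plan $\mu^*$ concentrated on $\cC$. On the unit sphere, \eqref{Dstar} has the value $1-\Delta$.
\item[(2)] If $D_\mu\ge1$ on $\B$, then $|\mu|\ge N^*$. Equality holds if and only if $D_\mu=1$ on $\B$ and $\mu$ is concentrated on $\cC$.
\item[(3)] If $D_\mu=1$ on $\B$, then for almost every $r>1$ the mean of $D_\mu$ over the sphere $|x|=r$ is at least the value of $D^*$ there. Equality holds for almost every $r$ if and only if $\mu$ is concentrated on $\cC$.
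\item[(4)] Let $p\le2$ and $\alpha_T,\alpha_N>0$. Among all doses $D_\mu\in L^2(\R^3)$ with $D_\mu\ge1$ on $\B$, the function $D^*$ is the unique minimizer of
\[
\alpha_T\int_\B(D_\mu-1)^2dx+\alpha_N\int_{|x|>1}D_\mu^2\,dx .
\]
\end{enumerate}
\end{thm}

For every invertible matrix $A$ we have
\begin{equation}\label{affine}
\cR(f\circ A)(z,\Omega)=|A\Omega|^{-\gamma}\,\cR f\big(Az,A\Omega/|A\Omega|\big).
\end{equation}
The set of doses of plans is therefore invariant under linear changes of variables. So the statements about doses in (1), (3) and (4) carry over to ellipsoids.

The bound in (3) survives scattering. The error is governed by the transport and absorption cross sections
\[
\sigma_{tr}=\int_{S^2}(1-\Omega\cdot\Omega')\,\sigma_s\,d\Omega',\qquad
\sigma_{ab}=\sigma_t-\int_{S^2}\sigma_s\,d\Omega',
\]
which can be small for a forward-peaked kernel even if $\sigma_t$ is very large. For $r'>0$ with $E=ar'A\B\subset Z$, put
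\begin{equation}\label{eta}
\eta=a\sup_{x\in E,\ \epsilon}(\sigma_{tr}+|\sigma_{ab}|)+\sup_E|\rho-1|
+\sup_{|u-u'|\le\operatorname{diam}E}\Big|\frac{h(u')}{h(u)}-1\Big| .
\end{equation}

\begin{thm}\label{barrier}
Assume (A1)--(A3). Let $1\le r<r'$, $\Sigma=\{r<|x|<r'\}$ and $\delta>0$. There is $\eta_0>0$, depending only on $p,A,r,r',\delta$, with the following property. If $E\subset Z$ and $\eta\le\eta_0$, then every beam with $\|D_a-1\|_{L^2(\B)}\le\eta_0$ satisfies
\[
\int_\Sigma D_a\,dx\ge\int_\Sigma D^*dx-\delta .
\]
\end{thm}

\section{Existence of a plan with uniform dose}

We first construct a plan with dose $1$ on $\B$ that is concentrated on $\cC_{c,1}$ for some $c$. The value of $c$ is found in the next section. We write $x_+^\nu=x^\nu$ for $x>0$ and $x_+^\nu=0$ otherwise.

The \emph{profile} of a dose is the density of its image under $x\mapsto t=|x|^2$. It exists for every ray, and hence for every plan. The spherical mean of a dose is its profile divided by $2\pi\sqrt t$. A ray with $y\ge0$ has the profile
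\begin{equation}\label{profile}
m_{P,T}(t)=\frac{(y+s)^{\gamma-1}+(y-s)_+^{\gamma-1}}{2s},\qquad s=\sqrt{t-P},
\end{equation}
for $t>P$, and $m_{P,T}(t)=0$ for $t\le P$. We use the Abel operators
\[
\cI g(t)=\int_0^t(t-t')^{-1/2}g(t')\,dt',\qquad
\cK g(t)=\int_t^1(t'-t)^{\gamma-1}g(t')\,dt',
\]
which also act on measures. For $k\ge1$ and $j\ge0$,
\begin{equation}\label{powers}
\begin{gathered}
\cI(t-P)_+^{k-1}=\Be(\tfrac12,k)(t-P)_+^{k-1/2},\quad
\cK(T-t)_+^{k-1}=\Be(\gamma,k)(T-t)_+^{k+\gamma-1},\\
\cK(1-t)^{j-\gamma}=\Be(\gamma,j+1-\gamma)(1-t)^j .
\end{gathered}
\end{equation}
The expansion of $\sqrt t$ in powers of $1-t$ has constant term $1$, and all its other coefficients are negative. Hence the desired profile can be written as
\[
2\pi\sqrt t=\cI\pi=\cK\beta\qquad\text{on }(0,1),
\]
where $(1-t)^\gamma\beta(t)$ is strictly increasing and has a finite positive limit at $1$. Single rays have the opposite monotonicity.

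\begin{lem}\label{abel}
Let $0\le P\le T\le1$. There are functions $\Phi_{P,T},\Psi_{P,T}\ge0$ such that
\begin{align*}
m_{P,T}(t)&=y^{\gamma-1}(t-P)_+^{-1/2}+\cI\Phi_{P,T}(t), &&0<t<T,\\
m_{P,T}(t)&=(2y)^{-\gamma}(T-t)_+^{\gamma-1}+\cK\Psi_{P,T}(t), &&P<t<1,
\end{align*}
where the first terms are omitted if $y=0$. The function $\Phi_{P,T}$ vanishes for $t\le P$ and is strictly increasing on $(P,T)$. The function $(1-t)^\gamma\Psi_{P,T}$ is nonincreasing.

Suppose $P\le c\le T$. Then $\Phi_{P,T}(t)$ for $t<c$, and $\Psi_{P,T}(t)$ for $t>c$, are bounded in $(P,T)$, locally uniformly in $(t,c)$. They are continuous in $(P,T)$ except at $P=t$ and $T=t$, respectively.
\end{lem}

\begin{proof}
For $P<t<T$ we have
\[
m_{P,T}(t)=y^{\gamma-1}\sum_{k\ge0}\binom{\gamma-1}{2k}y^{-2k}(t-P)^{k-1/2}.
\]
All coefficients are positive, so \eqref{powers} gives the first representation.

For the second, write $m_{P,T}=e_1+(T-t)_+^{\gamma-1}e_2$ with
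\[
e_1=\frac{(y+s)^{\gamma-1}}{2s},\qquad e_2=\frac12(y+s)^{-\gamma}\Big(1+\frac ys\Big).
\]
Negative powers of $s$ and of $y+s$ are completely monotone functions of $t>P$. Hence so are $e_1$ and $e_2$. The Taylor series of $e_1$ in powers of $1-t$ and of $e_2$ in powers of $T-t$ therefore have non--negative coefficients. They converge on $(P,1]$ and $(P,T]$, since both functions are analytic off $(-\infty,P]$. We have $e_2(T)=(2y)^{-\gamma}$. By \eqref{powers}, all remaining terms add up to $\cK\Psi_{P,T}$, where $\Psi_{P,T}$ is a non--negative combination of the functions $(1-t)^{j-\gamma}$ and $(T-t)_+^{k-1}$.

The series converge at a uniform geometric rate when $t$ stays away from $c$. This gives the last assertions.
\end{proof}

\begin{prop}\label{exist}
There are $c\in(0,1)$ and a rotation invariant plan $\mu^*$, concentrated on $\cC_{c,1}$, whose dose equals $1$ on $\B$.
\end{prop}

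\begin{proof}
We look for a plan in which $P$ and $T$ are independent. Fix a small $\delta>0$. Consider triples $(c,G,H)$, where $c\in[\delta,1-\delta]$ and $G,H$ are probability measures on $[0,c]$ and $[c,1]$. After affine rescaling of both intervals to $[0,1]$, these triples form a convex set that is compact and metrizable in the weak topology.

Let $m,\Phi,\Psi$ be the averages of $m_{P,T},\Phi_{P,T},\Psi_{P,T}$ with respect to $G\otimes H$, and put
\begin{align*}
\omega_1(t)&=\int(T-t)^{(\gamma-1)/2}H(dT)\ge1 &&(t<c),\\
\omega_2(t)&=\int\big(4(t-P)\big)^{-\gamma/2}G(dP)\ge\tfrac12 &&(t>c).
\end{align*}
By Lemma~\ref{abel},
\begin{equation}\label{reps}
m=\cI(\omega_1G+\Phi)\ \text{ on }(0,c),\qquad m=\cK(\omega_2H+\Psi)\ \text{ on }(c,1).
\end{equation}
There are unique numbers $N_1,N_2>0$ with
\[
\int_0^c\frac{(\pi-N_1\Phi)_+}{\omega_1}\,dt=N_1,\qquad
\int_c^1\frac{(\beta-N_2\Psi)_+}{\omega_2}\,dt=N_2,
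\]
because the left sides are continuous and nonincreasing in $N_i$, and positive at $N_i=0$. They satisfy
\begin{equation}\label{upperN}
N_1\le\pi c,\qquad N_2\le C(1-c)^{1-\gamma}.
\end{equation}
Let $G'$ and $H'$ have the two integrands, divided by $N_1$ and $N_2$, as their densities. Let $c'$ be the point of $[\delta,1-\delta]$ nearest to $c+N_2-N_1$. Rescale $G'$ and $H'$ to $[0,c']$ and $[c',1]$.

The map $(c,G,H)\mapsto(c',G',H')$ is continuous. Indeed, along a convergent sequence of triples, $\omega_i,\Phi,\Psi$ converge at every $t\ne c$ that is not an atom of the limit measures. The integrands are bounded by $C(1-t)^{-\gamma}$. Dominated convergence gives first the convergence of the $N_i$, and then that of the densities in $L^1$. By the Schauder--Tychonoff theorem the map has a fixed point.

At the fixed point, \eqref{reps} becomes
\begin{equation}\label{excess}
\begin{aligned}
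N_1m-2\pi\sqrt t&=\cI(N_1\Phi-\pi)_+ &&\text{on }(0,c),\\
N_2m-2\pi\sqrt t&=\cK(N_2\Psi-\beta)_+ &&\text{on }(c,1).
\end{aligned}
\end{equation}
A ray deposits at most $2^\gamma/\gamma<2/\gamma$ in $\B$. Hence $N_1\ge\pi\gamma\int_0^c\sqrt t\,dt$ and $N_2\ge\pi\gamma\int_c^1\sqrt t\,dt$. If $\delta$ is small, these bounds and \eqref{upperN} give $N_2>N_1$ for $c=\delta$ and $N_2<N_1$ for $c=1-\delta$. Both contradict $c'=c$. Thus $c$ is an interior point, and $N_1=N_2=:N$.

By the monotonicity in Lemma~\ref{abel}, the supports of $G$ and $H$ are intervals $[0,P_*]$ and $[T_*,1]$ with $0<P_*\le c\le T_*<1$. By \eqref{excess}, the function $e=Nm-2\pi\sqrt t$ vanishes on $(0,P_*)\cup(T_*,1)$. We claim that $P_*=T_*$.

Suppose not. Then $y$ is bounded away from zero, and the densities of $G$ and $H$ are locally bounded on $[0,1)$. By \eqref{profile}, $e$ is then continuous on $(0,1)$, so $e(P_*)=e(T_*)=0$. Moreover, both formulas in \eqref{reps} extend to the gap $(P_*,T_*)$.

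If $P_*<c$, then $N\Phi\ge\pi$ on $(P_*,c)$. Strict monotonicity gives $N\Phi>\pi$ in the whole gap. There
\[
e(t)=\int_{P_*}^t(t-t')^{-1/2}(N\Phi-\pi)\,dt',
\]
so $e(T_*)>0$. If $T_*>c$, then in the same way $N\Psi>\beta$ in the gap, and
\[
e(t)=\int_t^{T_*}(t'-t)^{\gamma-1}(N\Psi-\beta)\,dt'
\]
gives $e(P_*)>0$. Either case is a contradiction, which proves the claim.

Now draw $(P,T)$ from $G\otimes H$, take a ray with these parameters and $y\ge0$, and rotate it uniformly at random. Let $\mu^*$ be $N$ times the law of this ray. Its dose is radial, with profile $2\pi\sqrt t$ almost everywhere on $(0,1)$.
\end{proof}

Write the dose of $\mu^*$ as $\varphi^*(|x|^2)$. By \eqref{profile},
\begin{equation}\label{phistar}
\varphi^*(t)=\frac1{4\pi\sqrt t}\int\frac{(y+s)^{\gamma-1}}{s}\,d\mu^*\qquad(t\ge1).
\end{equation}
On $[1,\infty)$ this function is smooth, decreasing and $O(t^{(\gamma-3)/2})$. The quotients of $\sqrt{t-c}$ by $\sqrt t$, by $s$ and by $y+s$ are nondecreasing, since $P\le c$. Hence
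\begin{equation}\label{slow}
(t-c)^{(3-\gamma)/2}\varphi^*(t)\quad\text{is nondecreasing on }[1,\infty).
\end{equation}

\section{Optimality conditions}

We identify a function of $t$ with the corresponding radial function on $\R^3$. We need the formulas of Euler, Gauss and Pfaff \cite[Chapter~2]{AAR}: for $x<1$,
\begin{align*}
F(a_1,a_2;a_3;x)&=\int_0^1\frac{\tau^{a_2-1}(1-\tau)^{a_3-a_2-1}}{\Be(a_2,a_3-a_2)}(1-x\tau)^{-a_1}d\tau &&(a_3>a_2>0),\\
F(a_1,a_2;a_3;1)&=\frac{\Gamma(a_3)\Gamma(a_3-a_1-a_2)}{\Gamma(a_3-a_1)\Gamma(a_3-a_2)} &&(a_3>a_1+a_2),\\
F(a_1,a_2;a_3;x)&=(1-x)^{-a_1}F\big(a_1,a_3-a_2;a_3;\tfrac x{x-1}\big).
\end{align*}
For $0<c<b$ and $R=\sqrt{b-c}$, define
\begin{equation}\label{w}
w_{c,b}(t)=\kappa\int_0^\infty v^{-\gamma}\big(b-t-(v-R)^2\big)_+^{-1/2}dv,\qquad
\kappa=\frac2{\pi\Be(\frac\gamma2,\frac{1-\gamma}2)} .
\end{equation}
This weight is positive for $t<b$ and zero for $t\ge b$. The following monotonicity formula is the key step.

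\begin{prop}\label{mono}
For every ray, $\cR w_{c,b}$ is nondecreasing in $b$ and tends to $1$ as $b\to\infty$. It equals $1$ if and only if the ray belongs to $\cC_{c,b}$.
\end{prop}

\begin{proof}
Since $|z-u\Omega|^2=T-2yu+u^2$, we have
\[
\cR w_{c,b}=\kappa\int_0^\infty\!\!\int_0^\infty u^{\gamma-1}v^{-\gamma}
\big(c-T+2yu+2Rv-u^2-v^2\big)_+^{-1/2}du\,dv .
\]
The factor $u^{\gamma-1}v^{-\gamma}$ is homogeneous of degree $-1$, so it cancels the Jacobian of polar coordinates. Therefore
\[
\cR w_{c,b}=\kappa\int_0^{\pi/2}\cos^{\gamma-1}\vartheta\,\sin^{-\gamma}\vartheta\;
g(y\cos\vartheta+R\sin\vartheta)\,d\vartheta,
\]
where
\[
g(\zeta)=\int_0^\infty(c-T+2\zeta\varrho-\varrho^2)_+^{-1/2}d\varrho=
\begin{cases}
\pi\,\mathbf 1_{\{\zeta>\sqrt{T-c}\}},&T\ge c,\\[2pt]
\frac\pi2+\arctan\frac{\zeta}{\sqrt{c-T}},&T<c .
\end{cases}
\]
The function $g$ does not depend on $b$, is nondecreasing, and tends to $\pi$. The angular weight, including $\kappa$, has integral $1/\pi$. This proves the first assertion.

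The value $1$ is attained exactly when $T\ge c$ and $y\cos\vartheta+R\sin\vartheta>\sqrt{T-c}$ for almost all $\vartheta$. This means $T\ge c$ and $\min(y,R)\ge\sqrt{T-c}$, which is the definition of $\cC_{c,b}$.
\end{proof}

\begin{prop}\label{explicit}
The plan of Proposition~\ref{exist} satisfies $c=r_0^2$, $|\mu^*|=\int_\B w_{c,1}dx=N^*$, $\varphi^*(1)=1-\Delta$ and $D_{\mu^*}=D^*$.
\end{prop}

\begin{proof}
Let $0<c'<1$ and $R=\sqrt{1-c'}$. Since $\int_{\R^3}(\varrho^2-|x|^2)_+^{-1/2}dx=\pi^2\varrho^2$,
\begin{align*}
\int_\B w_{c',1}\,dx&=\pi^2\kappa\int_0^{1+R}v^{-\gamma}\big(1-(v-R)^2\big)dv\\
&=\frac{2\pi^2\kappa\,(1+R)^{2-\gamma}(2-\gamma-R)}{(1-\gamma)(2-\gamma)(3-\gamma)} .
\end{align*}
By Proposition~\ref{mono} this is at most $|\mu^*|$, with equality for $c'=c$. Its unique maximum is at $R=1-\gamma$, with value $N^*$. Hence $c=r_0^2$ and $|\mu^*|=N^*$.

Next fix $b>1$. We have $w_{kc,kb}(kt)=k^{-\gamma/2}w_{c,b}(t)$. By Proposition~\ref{mono}, the function
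\[
k\mapsto\int w_{kc,kb}\,dD_{\mu^*}=k^{(3-\gamma)/2}\int_0^bw_{c,b}(t)\,2\pi\sqrt t\,\varphi^*(kt)\,dt
\]
attains its maximum $N^*$ at $k=1$. It is differentiable there, since $\varphi^*=1$ on $[0,1)$ and $w_{c,b}$ is continuous on $(c,b)$ and bounded near $b$. With the jump $\Delta'=1-\varphi^*(1)$, we obtain
\begin{equation}\label{volterra}
\Delta'w_{c,b}(1)-\int_1^bw_{c,b}(t)\,t^{3/2}(\varphi^*)'(t)\,dt=\frac{(3-\gamma)N^*}{4\pi}.
\end{equation}
For $c<t<b$, the substitution $v=R+\sqrt{b-t}\cos\vartheta$ in \eqref{w} and the binomial series give
\begin{equation}\label{shell}
w_{c,b}(t)=\pi\kappa\,(b-c)^{-\gamma/2}F\Big(\frac\gamma2,\frac{1+\gamma}2;1;\frac{b-t}{b-c}\Big).
\end{equation}
Letting $b\downarrow1$ in \eqref{volterra} now yields $\Delta'=\Delta$.

Let $\nu$ be the image of the non--negative measure $\delta_1-\Delta^{-1}t^{3/2}(\varphi^*)'dt$ on $[1,\infty)$ under $t\mapsto\zeta=(t-c)/(1-c)$. Then \eqref{volterra} reads
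\[
\int_{[1,\zeta']}F\Big(\frac\gamma2,\frac{1+\gamma}2;1;1-\frac\zeta{\zeta'}\Big)\nu(d\zeta)=(\zeta')^{\gamma/2}\qquad(\zeta'>1).
\]
Multiply by $(\zeta')^{-\sigma-1}$, with $\sigma>1$, and integrate over $\zeta'>1$. Termwise integration gives
\[
\frac1\sigma F\Big(\frac\gamma2,\frac{1+\gamma}2;\sigma+1;1\Big)\int\zeta^{-\sigma}\nu(d\zeta)=\frac1{\sigma-\gamma/2}.
\]
Put $a_1=(1-\gamma)/2$ and $a_2=\gamma/2$. Applying Gauss's formula twice, we find
\[
\int\zeta^{-\sigma}\nu(d\zeta)=\frac{\Gamma(\sigma+a_1)\Gamma(\sigma-a_2)}{\Gamma(\sigma)\Gamma(\sigma+a_1-a_2)}
=1+\sum_{k\ge1}\frac{(a_1)_k(a_2)_k}{k!\,(\sigma+a_1)_k}.
\]
Moreover $(k-1)!/(\sigma+a_1)_k=\int_1^\infty\zeta^{-\sigma-a_1-1}(1-1/\zeta)^{k-1}d\zeta$. By uniqueness of the Mellin transform and Pfaff's formula, the density of $\nu$ on $(1,\infty)$ is
\[
a_1a_2\,\zeta^{-a_1-1}F\big(a_1+1,a_2+1;2;1-\tfrac1\zeta\big)=a_1a_2\,F(a_1+1,1-a_2;2;1-\zeta).
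\]
Since $1-c=(1-\gamma)^2$ and $\varphi^*(\infty)=0$, integration gives \eqref{Dstar}.
\end{proof}

From now on $c=r_0^2$ and $w_b=w_{c,b}$. We record how $w_b(t)$ depends on $b$. For $t>c$, Euler's formula turns \eqref{shell} into an average of
\[
\pi\kappa\big((1-\tau)(b-c)+\tau(t-c)\big)^{-\gamma/2}
\]
over $\tau\in(0,1)$. As $b$ runs through $(t,\infty)$, the value $w_b(t)$ therefore decreases from $\ell(t):=\pi\kappa(t-c)^{-\gamma/2}$ to $0$.

For $t<c$ we have
\begin{equation}\label{core}
w_b(t)=\kappa(c-t)^{-\gamma/2}\,W\Big(\sqrt{\tfrac{b-c}{c-t}}\Big),\qquad
W(x)=\int_0^\infty v^{-\gamma}(1+2xv-v^2)_+^{-1/2}dv .
\end{equation}
The substitution $v=e^\xi\tau$ gives
\begin{equation}\label{euler}
W(\sinh\xi)=e^{(1-\gamma)\xi}\int_0^1\tau^{-\gamma}(1-\tau)^{-1/2}(1+e^{2\xi}\tau)^{-1/2}d\tau .
\end{equation}
Thus $W$ is positive. It is bounded because $1+e^{2\xi}\tau\ge(e^{2\xi}\tau)^{1-\gamma}$. The integral is a multiple of $F(\frac12,1-\gamma;\frac32-\gamma;-e^{2\xi})$. In the variable $x=\sinh\xi$, the hypergeometric equation becomes
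\begin{equation}\label{ode}
\big((1+x^2)W'\big)'=-\gamma(1-\gamma)W .
\end{equation}
So $W'$ changes sign at most once, from positive to negative. Since $W(0)>0$, it follows that $\int_x^\infty|W'|\le CW(x)$ for $x\ge0$. Combining the two cases,
\begin{equation}\label{variation}
\int_1^\infty|\partial_bw_b(t)|\,db\le Cw_1(t)\le C'|t-c|^{-\gamma/2}\qquad(0\le t<1,\ t\ne c).
\end{equation}
In particular, $w_1\in L^2(\B)$.

We can now construct the Lagrange multiplier of the tumour constraint for a linear radial cost $\varphi$. Functions are extended by zero outside their stated domains.

\begin{lem}\label{mult}
Let $\varphi$ be a Borel function on $[1,\infty)$ with $0\le\varphi\le Ct^{(\gamma-3)/2}$. There is a function $f_\varphi$ on $[0,1)$, with $|f_\varphi|\le C'w_1$ and $f_\varphi\ge0$ on $(c,1)$, such that
\[
\cR(\varphi-f_\varphi)\ge0\ \text{ on all rays},\qquad \cR(\varphi-f_\varphi)=0\ \text{ on }\cC .
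\]
In particular, $\int_\B f_\varphi\,dx=\int_{|x|>1}\varphi D^*dx$. If $\varphi_n\uparrow\varphi$, then $f_{\varphi_n}\to f_\varphi$ in $L^2(\B)$.
\end{lem}

\begin{proof}
For $t\ge1$, the measure $-\partial_bw_b(t)\,db/\ell(t)$ is a probability measure on $(t,\infty)$. By \eqref{shell} it is the law of $c+(t-c)Y$, where the law of $Y>1$ does not depend on $t$. With independent copies $Y_i$ of $Y$, set
\begin{equation}\label{theta}
\theta(t)=\sum_{j\ge0}\mathbb E\,\frac\varphi\ell\big(c+(t-c)Y_1\cdots Y_j\big).
\end{equation}
We have $\varphi/\ell\le C(t-c)^{\gamma-3/2}$ and $\mathbb E\,Y^{\gamma-3/2}<1$. Hence $0\le\theta\le C(t-c)^{\gamma-3/2}$, and
\[
\ell(t)\theta(t)+\int_t^\infty\theta(b)\,\partial_bw_b(t)\,db=\varphi(t)\qquad(t\ge1).
\]
For $t<1$, $t\ne c$, define
\begin{equation}\label{fphi}
f_\varphi(t)=-\int_1^\infty\theta(b)\,\partial_bw_b(t)\,db ,
\end{equation}
and put $f_\varphi(c)=0$. This function is non--negative on $(c,1)$. The bound and the convergence statement follow from \eqref{variation} and dominated convergence.

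Let $m$ be the profile of any ray and let $\Lambda(b)=\cR w_b=\int_0^bw_bm\,dt$. By Fubini's theorem, $\Lambda$ is locally absolutely continuous on $[1,\infty)$, with
\[
\Lambda'(b)=\ell(b)m(b)+\int_0^b\partial_bw_b(t)\,m(t)\,dt .
\]
Multiplying by $\theta$ and integrating gives
\[
\int_1^\infty\theta\Lambda'\,db=\int_1^\infty\varphi m\,dt-\int_0^1f_\varphi m\,dt=\cR(\varphi-f_\varphi).
\]
All integrals converge absolutely, because $\int_0^1w_1m\le1$ and $m=O(t^{\gamma/2-1})$ at infinity. By Proposition~\ref{mono}, $\Lambda'\ge0$ for every ray and $\Lambda'=0$ for rays in $\cC$. Integration with respect to $\mu^*$ gives the stated identity.
\end{proof}

For the quadratic functional, the relevant cost is the restriction of $\varphi^*$ to $[1,\infty)$. Denote its multiplier by $f^*$. The constraint $D\ge1$ is an inequality, so we need the sign of $f^*$ in the core as well. This is the only place where $p\le2$ is used.

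\begin{lem}\label{sign}
If $1<p\le2$, then $f^*\ge0$ on $[0,1)$.
\end{lem}

\begin{proof}
Put $\varepsilon=1-\gamma\in(0,\frac12]$ and $L_\nu=\int_0^{\pi/2}\sin^\nu\vartheta\,d\vartheta$. By \eqref{euler}, $W(0)=L_{\varepsilon-1}$. Differentiate \eqref{euler} at $\xi=0$ and integrate by parts, using
\[
(1-\tau)^{-1/2}(1+\tau)^{-3/2}=-\frac d{d\tau}\sqrt{\frac{1-\tau}{1+\tau}} .
\]
This gives $W'(0)=\varepsilon L_\varepsilon>0$. As long as $W'\ge0$ we have $W\ge W(0)$. Hence, by \eqref{ode}, $W'$ vanishes at a point $x_*\le W'(0)/(\gamma\varepsilon W(0))$.

Let $x_0=\sqrt{(1-c)/c}=\varepsilon/\sqrt{1-\varepsilon^2}$. Wallis' identity $\varepsilon L_\varepsilon L_{\varepsilon-1}=\pi/2$ yields
\[
\frac{x_*}{x_0}\le\frac2\pi L_\varepsilon^2\sqrt{\frac{1+\varepsilon}{1-\varepsilon}} .
\]
The right side is log-convex in $\varepsilon\in[0,\frac12]$, by H\"older's inequality and the convexity of $\operatorname{artanh}$. It equals $\pi/2$ at $0$. It is less than $1.59$ at $\frac12$, since $L_{1/2}<1.2$. Therefore $x_0>\frac58x_*$, and $x_*<1$ because $x_0\le1/\sqrt3$.

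Now fix $t\in[0,c)$ and substitute $x=\sqrt{(b-c)/(c-t)}$ in \eqref{fphi}. By \eqref{core}, $f^*(t)$ is a positive multiple of $\int_{x_t}^\infty\theta\,(-W')\,dx$, with $x_t\ge x_0$. If $x_t\ge x_*$, we are done.

Otherwise we compare $\theta$ with $x^{-2}$. By \eqref{slow} and \eqref{theta}, the function $(b-c)^{3/2-\gamma}\theta(b)$ is nondecreasing. As $\gamma\ge\frac12$, so is $x^2\theta$. Since $-W'$ is negative before $x_*$ and positive after it, it suffices to show that
\begin{equation}\label{goal}
\int_{5/8}^\infty\zeta^{-2}\big(-V'(\zeta)\big)d\zeta\ge0,\qquad V(\zeta)=\frac{W(x_*\zeta)}{W(x_*)}\in(0,1].
\end{equation}
By \eqref{ode},
\[
-V'(\zeta)=\frac{\gamma\varepsilon x_*^2}{1+x_*^2\zeta^2}\int_1^\zeta V .
\]
For $\zeta\ge1$ this is at most $(\zeta-1)/(4\zeta^2)$. Hence $V\ge1-\frac14(\ln4-\frac34)>0.84$ on $[1,4]$. The quotient $(1+\zeta^2)/(1+x_*^2\zeta^2)$ is increasing. So the integral in \eqref{goal} is bounded below by a positive multiple of
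\begin{align*}
\int_{5/8}^\infty\frac{\int_1^\zeta V}{\zeta^2(1+\zeta^2)}\,d\zeta
&\ge\int_{5/8}^1\frac{(\zeta-1)\,d\zeta}{\zeta^2(1+\zeta^2)}+0.84\int_1^4\frac{(\zeta-1)\,d\zeta}{\zeta^2(1+\zeta^2)}\\
&>-0.085+0.84\cdot0.106>0 .
\end{align*}
Here we used the primitive $\zeta^{-1}+\arctan\zeta-\frac12\ln(1+\zeta^{-2})$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{free}]
Part (1) is contained in Propositions~\ref{exist} and~\ref{explicit}.

If $D_\mu\ge1$ on $\B$, then Proposition~\ref{mono} gives
\[
|\mu|\ge\int w_1\,dD_\mu\ge\int_\B w_1\,dx=N^* .
\]
The first inequality is an equality exactly when $\mu$ is concentrated on $\cC$. The second is an equality exactly when $D_\mu=1$ on $\B$. This proves (2).

If $D_\mu=1$ on $\B$, then Lemma~\ref{mult} gives
\[
\int\varphi\,dD_\mu\ge\int_\B f_\varphi\,dx=\int\varphi D^*dx
\]
for every $\varphi$ as in that lemma, with equality if $\mu$ is concentrated on $\cC$. Conversely, suppose that $D_\mu$ and $D^*$ have the same profile. Then $|\mu|=\lim_{b\to\infty}\int w_b\,dD_\mu=N^*$, and (2) applies. This proves (3).

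In the situation of (4), Lemmas~\ref{mult} and~\ref{sign} give, for $D=D_\mu$,
\begin{equation}\label{vi}
\int_{|x|>1}D^*D\,dx\ge\int_\B f^*D\,dx\ge\int_\B f^*dx=\int_{|x|>1}(D^*)^2dx .
\end{equation}
Hence the functional at $D$ exceeds its value at $D^*$ by at least $\min(\alpha_T,\alpha_N)\|D-D^*\|_{L^2(\R^3)}^2$.
\end{proof}

\section{Passage to the kinetic equation}\label{sec:kin}

In the variable $u$, the function $\tp=S_0\psi$ satisfies
\begin{equation}\label{range}
(-\rho\,\partial_u+\Omega\cdot\nabla_x)\tp=Q\tp:=\int_{S^2}\sigma_s\tp\,d\Omega'-\sigma_t\tp,
\qquad D=\rho\iint S_0\tp\,du\,d\Omega .
\end{equation}
Its characteristics are $s\mapsto\big(x+s\Omega,\ u-\int_0^s\rho(x+s'\Omega)\,ds'\big)$. They preserve Lebesgue measure.

Let $\tp_0$ solve \eqref{range} without the integral term and with the given inflow. Let $\tp_{k+1}$ solve the same equation with zero inflow and the source $\int\sigma_s\tp_k\,d\Omega'$. For $j\ge1$ and $\omega>0$, put
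\[
n_k(x)=\int_{S^2}\big\|e^{\omega u}\tp_k(x,\cdot,\Omega)\big\|_{L^j(0,u_{\max})}d\Omega
\]
in $Z$, and $n_k=0$ outside. Integration along characteristics and Minkowski's inequality give
\begin{equation}\label{series}
n_{k+1}\le K*n_k,\qquad K(x)=\|\sigma_s\|_\infty\,|x|^{-2}e^{-\omega|x|\inf\rho}.
\end{equation}
We fix $\omega$ so large that $\|K\|_{L^1}\le\frac12$. Taking $j=1$, we see that the collision series $\tp=\sum_k\tp_k\ge0$ converges in $L^1$. Its sum is absolutely continuous along almost every characteristic and solves \eqref{range} there. The same estimate gives uniqueness in $L^1$. Along each characteristic $\int\rho S_0\,ds\le\epsilon_{\max}$, so $D\in L^1(Z)$.

The next lemma transfers inequalities for plans to beams.

\begin{lem}\label{transfer}
Assume (A1)--(A3). Let $f\in C_c^\infty(r'\B)$ satisfy $\cR f\ge0$. If $E=ar'A\B\subset Z$ and $\eta\le\frac12$, then every beam satisfies
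\[
\int fD_a\,dx\ge-C\eta\int_{r'\B}D_a\,dx,
\]
where $C$ depends only on $f,r',A$ and $p$.
\end{lem}

\begin{proof}
Choose $\chi\in C_c^\infty(r'\B)$ with $\chi\ge|f|$, and put $g(x)=(f+2\eta\chi)(A^{-1}x/a)$. For $x\in\overline E$ define the adjoint state
\[
\lambda(x,u,\Omega)=\int_0^uS_0(v)\,g\big(x+(u-v)\Omega\big)\,dv .
\]
It solves $\partial_u\lambda-\Omega\cdot\nabla_x\lambda=S_0g$. It vanishes at $u=0$ and on the outflow boundary of $E$.

Only $v$ with $u-v\le\operatorname{diam}E$ contribute to $\lambda$. For these, $h(v)(f+2\eta\chi)\ge h(u)f$. On the inflow boundary of $E$, the backward half-line misses $E$. So there
\[
\lambda\ge h(u)\,\cR\big(f\circ(aA)^{-1}\big)(x+u\Omega,\Omega)\ge0
\]
by \eqref{affine}. We integrate the derivative of $\tp\lambda$ along the characteristics in $E$ and use that $Q$ is symmetric in the angular variable. The result is
\begin{equation}\label{green}
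\int_EgD\,dx\ge\int_E\iint\tp\,\big(Q\lambda+(1-\rho)\,\Omega\cdot\nabla_x\lambda\big)\,du\,d\Omega\,dx .
\end{equation}
For every $l>0$,
\begin{equation}\label{segment}
\int_{(u-l)_+}^uv^{\gamma-1}dv\le\frac l\gamma\,u^{\gamma-1}.
\end{equation}
With $l=\operatorname{diam}E$, this gives
\[
|\nabla_x\lambda|\le CS_0(u),\qquad \|\lambda(x,u,\cdot)\|_{C^2(S^2)}\le CaS_0(u).
\]
Expand $\lambda(\Omega')$ about $\Omega$. The tangential linear term integrates to zero against $\sigma_s(x,\epsilon,\Omega\cdot\Omega')$, and the remainder is at most $C\|\lambda\|_{C^2}(1-\Omega\cdot\Omega')$. Thus
\[
|Q\lambda|\le Ca(\sigma_{tr}+|\sigma_{ab}|)S_0(u).
\]
Since $\rho\ge\frac12$ on $E$, the right side of \eqref{green} is at least $-C\eta\int_ED$. The term $2\eta\chi$ contributes an error of the same form. Rescaling finishes the proof.
\end{proof}

\begin{prop}\label{recover}
Assume (A1)--(A4) and let $D_{\max}>0$. For all small $a$ there are beams that are feasible for \eqref{P} and satisfy $D_a\to D^*$ in $L^2(\R^3)$ as $a\to0$.
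\end{prop}

\begin{proof}
Let $D^\delta$ be the convolution of $(1+\delta)D^*(\cdot/(1+\delta))$ with a mollifier supported in $\delta\B$. Then $D^\delta=1+\delta$ on $\B$, $D^\delta=O(|x|^{\gamma-3})$, and $D^\delta\to D^*$ in $L^2$ as $\delta\to0$. By a diagonal argument it suffices to approximate $D^\delta$ for fixed $\delta$.

The directions of $\mu^*$ are uniformly distributed, and the convolution smooths the stopping points. By \eqref{affine}, $D^\delta\circ A^{-1}$ is therefore the dose of a plan with a bounded, compactly supported density $g(z,\Omega)$.

Extend $\rho$ by $1$ and $\sigma_t$ by $0$ outside $Z$. Given $(x,u,\Omega)$, let $z=x+v\Omega$ be the point where the characteristic reaches $u=0$. Let $\tau$ be the integral of $\sigma_t$ along the characteristic from $x$ to $z$. Define
\[
\tp_0(x,u,\Omega)=h(0)^{-1}a^{-\gamma}\,g(z/a,\Omega)\,e^\tau .
\]
This function is bounded and solves the equation for uncollided particles. By (A4) it vanishes near $u=u_{\max}$ when $a$ is small. We take the trace of $\tp_0/S_0$ on $\Gamma_-$ as the beam.

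Since $du=\rho(z)\,dv$, the substitution $v=av'$ shows that the uncollided dose at $x=aA\xi\in Z$ is
\[
\int_{S^2}\!\int_0^\infty\Theta\,(v')^{\gamma-1}g(A\xi+v'\Omega,\Omega)\,dv'd\Omega,\qquad
\Theta=\rho(x)\rho(z)\frac{h(u)}{h(0)}\Big(\frac uv\Big)^{\gamma-1}e^\tau .
\]
With $\Theta=1$ the integral equals $D^\delta(\xi)$. On the support of the integrand, $\Theta$ is bounded, and $\Theta\to1$ as $a\to0$, uniformly for bounded $\xi$. So the rescaled uncollided dose is at most $CD^\delta$ and converges to $D^\delta$ in $L^2$. For small $a$ it is at least $1$ on $\B$.

For the scattered dose we use \eqref{series} with $1/j=2\gamma/3$. At a point $x$, we have $\tp_0\le Ca^{-\gamma}$. This function is supported on a set of directions of measure at most $Ca^2|x|^{-2}$, and for each direction on a $u$-interval of length at most $Ca$. Hence $n_0\le Ca^{2-\gamma/3}|x|^{-2}$.

We have $K*|x|^{-2}\le C|x|^{-1}$. Also $K*|x|^{-1}\le\frac12|x|^{-1}$, because $K$ is radial and $|x|^{-1}$ is superharmonic. Since $1/j<\gamma$, the function $S_0$ lies in the space dual to $L^j(0,u_{\max})$. The scattered dose is therefore at most
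\[
C\sum_{k\ge1}n_k(x)\le Ca^{2-\gamma/3}|x|^{-1}.
\]
Its norm in $L^2(Z)$ is $o(a^{3/2})$, so it tends to zero in $L^2$ after rescaling. Both parts of the dose tend to zero uniformly on $Z_R$. Thus the beam is feasible for small $a$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{main}]
For $|x|>1$, let $\alpha_a(x)=\alpha_R$ if $aAx\in Z_R$, and $\alpha_a(x)=\alpha_N$ otherwise. Then $\alpha_aD^*\to\alpha_ND^*$ in $L^2(\{|x|>1\})$, and
\begin{equation}\label{split}
\frac{2J}{a^3}=\alpha_T\int_\B(D_a-1)^2+\int_{|x|>1}\alpha_a(D_a-D^*)^2+\int_{|x|>1}\alpha_aD^*(2D_a-D^*).
\end{equation}
Proposition~\ref{recover} gives feasibility and $\limsup a^{-3}\inf J\le J^*$.

Now take any feasible beams with $a\to0$ and $a^{-3}J$ bounded. Along a subsequence, $D_a$ converges weakly in $L^2(\R^3)$ to some $D$ with $D\ge1$ on $\B$. For fixed $r'$ we have $\eta\to0$. By Lemma~\ref{transfer}, $\int fD\ge0$ for every $f\in C_c^\infty$ with $\cR f\ge0$.

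Let $\varphi_n$ be the restriction of $\varphi^*$ to $[1,n]$. The function $\varphi_n-f_{\varphi_n}$ lies in $L^2$ and has compact support. The transform $\cR$ commutes with translations, so the mollifications of this function have a non--negative transform. Hence $\int(\varphi_n-f_{\varphi_n})D\ge0$. Letting $n\to\infty$ and using Lemma~\ref{sign}, we obtain \eqref{vi} for the weak limit $D$.

Consequently the last term in \eqref{split} has a limit that is at least $2J^*$. The first two terms are bounded below by a positive multiple of $\|D_a-D^*\|_{L^2}^2$. This argument applies to every subsequence, and both assertions follow.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{barrier}]
We first bound the dose in $r'\B$ by the dose in $\Sigma$. Put $l=(r'-r)/3$ and choose smooth functions $0\le\chi_1,\chi_2\le1$ as follows. The function $\chi_1$ has compact support in $\Sigma$ and equals $1$ for $r+l\le|x|\le r+2l$. The function $\chi_2$ has compact support in $(r+l)\B$ and equals $1$ on $r\B$.

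A ray that enters $(r+l)\B$ with residual range $u$ has just travelled a distance $l$ in $\{\chi_1=1\}$. By \eqref{segment},
\[
\cR\chi_1\ge l(u+l)^{\gamma-1},\qquad \cR\chi_2\le\gamma^{-1}(2r'+l)(u+l)^{\gamma-1}.
\]
For all other rays $\cR\chi_2=0$. Thus $\cR(C_1\chi_1-\chi_2)\ge0$ with $C_1=(2r'+l)/(\gamma l)$. For small $\eta$, Lemma~\ref{transfer} yields
\[
\int_{r'\B}D_a\le2(C_1+1)\int_\Sigma D_a .
\]

Next let $\varphi$ be the indicator function of a closed shell in $\Sigma$ with $\int\varphi D^*\ge\int_\Sigma D^*-\delta/4$. Let $\chi$ be a mollifier and put $f=(\varphi-f_\varphi)*\chi$, so that $\cR f\ge0$. Recall that $f_\varphi\ge0$ near the unit sphere. If the support of $\chi$ is small enough, then $f\in C_c^\infty(r'\B)$ and
\[
f\le\mathbf 1_\Sigma-\mathbf 1_\B\,(f_\varphi*\chi),\qquad
\int_\B f_\varphi*\chi\ge\int_\Sigma D^*-\frac\delta2 .
\]
Lemma~\ref{transfer} now gives
\[
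(1+C\eta)\int_\Sigma D_a\ge\int_\B(f_\varphi*\chi)D_a
\ge\int_\Sigma D^*-\frac\delta2-\|f_\varphi\|_{L^2}\|D_a-1\|_{L^2(\B)} .
\]
All choices depend only on $p,A,r,r',\delta$. The claim follows for small $\eta_0$.
\end{proof}

\section{Remarks and further discussion}

We close with some consequences and limitations of the results.
\begin{itemize}
\item Theorem~\ref{free}(3) does not depend on a choice of cost functional. By Jensen's inequality, $D^*$ minimizes $\int\alpha(|x|)\,G(D)\,dx$ for every weight $\alpha\ge0$ and every convex nondecreasing $G\ge0$, among the dose functions of plans that equal $1$ on $\B$. This includes the integral dose in any concentric ball. Proposition~\ref{recover} shows that $D^*$ cannot be replaced by a larger function in Theorem~\ref{barrier}.

\item The spread-out Bragg peak \cite{BS} places stopping points with density $\pi^{-1}\sin(\pi\gamma)\,l^{-\gamma}$, where $l$ is the distance along the ray to the far surface. For the unit ball it uses
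\[
\frac{2^{2-\gamma}\sin(\pi\gamma)}{(1-\gamma)(3-\gamma)}
\]
particles, and its mean dose just outside the ball is $\frac12$. For $p=2$ this number of particles is about $2.26$. The optimal plan has $N^*\approx1.66$, core radius $\sqrt3/2$ and outer surface dose $1-\sqrt3/2\approx0.13$.

\item In distal edge tracking all rays have $T=1$ and $y>0$. By \eqref{profile}, the dose of such a plan is unbounded in $\B$. Hence it is never optimal in Theorem~\ref{free}.

The situation changes if there is no Bragg peak, that is, for $p=1$. Then the profile $m$ of every ray satisfies
\[
m(b)\ge\int_0^1\frac{\sqrt{b-1}}{2\pi\sqrt{1-t}\,(b-t)}\,m(t)\,dt\qquad(b>1).
\]
Indeed, the kernel integrates to $1/(2\sqrt{b-P})$ over a full chord, and this is the contribution of the entrance path to $m(b)$. Equality holds for rays that stop on the far surface. So for $p=1$ distal edge tracking is optimal at every radius, with outer mean dose $\frac12\big(1-\sqrt{1-|x|^{-2}}\big)$.

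\item In the presence of collisions, Theorem~\ref{main} is asymptotic. It does not identify the optimum for a tumour of fixed size, and it does not assert that the infimum is attained. The constraint $D\ge1$ is part of the problem: we have not determined the optimum when underdosage is merely penalized. Also left open are tumours that are not ellipsoids, restricted sets of beam directions, and energy straggling, which \eqref{bcsd} neglects.
\end{itemize}

\end{document}
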